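# Limits of Linear Relaxations for Causal Discovery: Formulation Size, Branching, and Instrument Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhardt, Kaynar, and Siddiq learn causal graphs with an integer program that minimizes the weight of violated independence tests. We determine how far better formulations can improve this approach in the worst case. For every $\varepsilon>0$ there is a $c>0$ such that the following holds for large $n$. Take any linear relaxation for $n$-node graphs with at most $2^{cn^2}$ inequalities, fixed independently of the input. Then there are $O(n^2)$ tests of which every graph violates at least a $1/2-\varepsilon$ fraction, although the relaxation has a solution with loss below $2^{-cn^2}$. Branching on edge variables does not help unless the tree has more than $2^{cn^2}$ leaves. The fraction $1/2$ and the order $n^2$ of the size exponent are both optimal. A similar exponential gap holds for the loss used to assess a conditional instrument, even when every test is correct. The results use no complexity-theoretic assumption.

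**Keywords:** integer programming • extended formulations • causal discovery • instrumental variables

## 1. Introduction

Conditional independence tests on finite samples often contradict one another, so an analyst must settle for the causal graph that fits them best. Exact optimization methods are attractive because they also certify that no better graph exists. In integer programming, this certificate is built from the bounds of linear relaxations.

Eberhardt et al. (2024), hereafter EKS, develop such a method for graphs with feedback and latent confounding. Their model, CausalIP, has variables for edges, paths, and violated tests. Their algorithm, EdgeGen, often finds a good graph quickly. When the tests conflict, however, its optimality guarantee comes from eventually solving the full model.

Could a better formulation avoid this search? There is reason to hope so. On $n$ nodes there are $2^{\Theta(n^2)}$ graphs, but only $2^{O(n\log n)}$ paths and $2^{O(n)}$ independence statements. Moreover, learning an acyclic graph from a decomposable score has an exact linear program of size $2^{O(n)}$, obtained by writing the dynamic program of Silander and Myllymäki (2006) as a shortest path problem.

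We show that the loss of EKS admits no comparable formulation, even approximately. Every input-independent relaxation of size $2^{o(n^2)}$ reports an almost perfect fit on some input for which every graph fails nearly half the tests. The same holds after branching on edges into $2^{o(n^2)}$ subproblems. This is tight in two ways. Listing all graphs gives an exact relaxation of size $2^{O(n^2)}$, and either the empty graph or a complete graph passes half of any set of tests.

We then turn to the EKS procedure for instrument validity, which measures how much the loss rises when an instrument is forced to be valid. For conditional instruments, we show that such relaxations can underestimate this rise by a factor of $2^{\Omega(n^2)}$ on error-free tests.

Section 2 gives background, and Section 3 defines the methods covered. Section 4 presents the lower bound, Section 5 treats instruments, and Section 6 concludes. All proofs are in the e-companion below.

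## 2. Causal Graphical Models

### 2.1. Graphs, Tests, and Loss

A *directed mixed graph* (DMG) on a set $V$ of $n$ nodes may contain any of the edges $\to$, $\leftarrow$, $\leftrightarrow$ between each pair of nodes. A DAG has no bidirected edges and no directed cycles. A path is *unblocked* given $C$ if none of its noncolliders lies in $C$ and each of its colliders lies in $C$ or has a descendant there. Two nodes are *d-connected* given $C$ if an unblocked path joins them.

A *statement* $u$ consists of a pair of nodes and a conditioning set that avoids them. Let $\delta_u(\mathcal G)=1$ if the pair is d-connected in $\mathcal G$ given that set, and $\delta_u(\mathcal G)=0$ otherwise. A *test* is a statement labeled "dependent" or "independent." An *input* is a set of tests on distinct statements, with weights $\omega_u>0$. Its loss is

$$L(\delta)=\sum_{u\text{ independent}}\omega_u\delta_u+\sum_{u\text{ dependent}}\omega_u(1-\delta_u),$$

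and we write $L(\mathcal G)=L(\delta(\mathcal G))$. This is objective (3) of EKS. They give every statement a positive weight. Our inputs can be put in that form by giving the remaining statements tiny weights, which changes $L$ by arbitrarily little on the unit cube.

### 2.2. Exact Discovery and Formulation Lower Bounds

Hyttinen et al. (2014) minimize this loss by answer set programming, and Kook and Mogensen (2026) give another integer programming approach. Existing negative results concern NP-hardness (Chickering et al. 2004, Wang and Zhou 2026) or the number of tests required (Franquesa Monés et al. 2026). They do not exclude a linear program of size $2^{O(n)}$.

Lower bounds on formulation size originate with Yannakakis (1991). Exact descriptions need $2^{\Omega(N)}$ inequalities for the correlation polytope on $N$ bits (Fiorini et al. 2015, Kaibel and Weltge 2015), and $2^{\Omega(N/\log N)}$ for certain independent set polytopes (Göös et al. 2018). The work closest to ours is that of Kothari et al. (2017). Building on Chan et al. (2016), they show that beating the trivial approximation for parity constraints on $N$ bits needs size $2^{N^{\gamma}}$ for some constant $\gamma>0$. To match enumeration, we need an exponent linear in $N=\Theta(n^2)$. We also need inputs that fit *all* causal graphs badly, including graphs unrelated to our encoding.

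Our proof borrows several tools. The signed density in Section 4.2 is of the kind introduced by Grigoriev (2001) and Schoenebeck (2008), and the closure operation is standard in that setting (Benabbas et al. 2012). Testing a factorization against rectangles is the hyperplane separation method used by Rothvoss (2017). Lemma EC.2 adapts the decompositions of Göös et al. (2016, 2020) and Kothari et al. (2017). Dense graphs made of induced matchings are studied by Alon et al. (2013). We prove the versions that we need.

The new ingredients are an encoding of $\Theta(n^2)$ bits whose parities are read by d-separation, and its combination with sparse equations over a growing field.

## 3. Linear Relaxations for Causal Discovery

### 3.1. Model Formulation

**Definition 1** (Relaxation). A *relaxation* of a class $\mathcal C$ of graphs on $V$ is a polyhedron $Q$ in any number of variables. These include a variable $\delta_u\in[0,1]$ for each statement and a variable for each possible edge. For every $\mathcal G\in\mathcal C$, some point of $Q$ must agree with $\delta(\mathcal G)$ and with the edge indicators of $\mathcal G$. The *size* of $Q$ is its number of inequalities. Equations are not counted.

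The input enters only through the objective $L$. Some such restriction is necessary, since the single input-specific inequality $L\ge\min_{\mathcal G}L(\mathcal G)$ would close any gap. Cuts selected adaptively from a fixed pool are covered by counting the whole pool.

**Definition 2** (Certificate). An *edge-branching tree* is a binary tree in which each internal node fixes an edge variable to 0 in one child and to 1 in the other. It *certifies* $\tau$ over $Q$ if, for each leaf, $L\ge\tau$ at all points of $Q$ that obey the fixings leading to that leaf.

The tree may depend on the input in any way. A tree with one leaf corresponds to solving the relaxation.

### 3.2. Benchmarks

**Proposition 1.**

i. *There is a relaxation of all DMGs, of size $2^{O(n\log n)}$, whose bound is at least that of the linear relaxation of the full CausalIP model, for every input and every fixing of edge variables.*

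ii. *Every nonempty class of DMGs has a relaxation of size at most $8^{\binom n2}$ that is exact for all inputs.*

iii. *For every input, some DAG violates at most half of the total weight.*

## 4. Lower Bound

### 4.1. Preliminaries

Fix $\varepsilon\in(0,1/2)$ and an integer constant $h$ large enough that

$$2^h\ge 12000\,h^2/\varepsilon^2,\qquad 11(63+\log_2h)+1\le h/100. \tag{1}$$

In particular, $h\ge1000$. Throughout, $n$ is sufficiently large and implicit constants may depend on $\varepsilon$. Let $q=2^b$ be the largest power of two with $5hq^2\le n$, and put

$$m_0=\Big\lfloor \frac{q^4}{8b}\Big\rfloor,\quad m=hm_0,\quad M=\Big\lceil \frac{n^2}{\varepsilon^2b}\Big\rceil,\quad T=Mb,\quad s=\lfloor2^{-62}m_0\rfloor .$$

Since $n<20hq^2$, these parameters satisfy

$$3M\le2^hm_0,\quad M\le q^4,\quad m\le2^{63}hs,\quad mb\le n^2/2,\quad sb=\Theta(n^2). \tag{2}$$

Let $\mathbb F$ be the field with $q$ elements, and fix a basis of $\mathbb F$ over $\mathbb F_2$. A vector $\xi\in\mathbb F^m$ consists of $m$ *unknowns* of $b$ bits each. We divide the unknowns into $h$ groups of size $m_0$. A set of bit positions is *admissible* if it involves at most one unknown from each group.

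The first lemma stores all $\Theta(n^2)$ bits in one DAG on $n$ nodes.

**Lemma 1** (Parities as d-Separations). *Fix distinct nodes $i,j,k$. There are DAGs $\mathcal G_\xi$ on $V$, for $\xi\in\mathbb F^m$, with the following properties.*

i. *Each edge indicator is a constant, a bit of $\xi$, or the complement of a bit of $\xi$.*

ii. *Node $k$ has no children, and the only edge at $j$ is $i\to j$.*

iii. *For each admissible $Z$ there is a set $C_Z\subseteq V\setminus\{i,j,k\}$ such that, for all $\xi$, nodes $i$ and $k$ are d-connected given $C_Z$ in $\mathcal G_\xi$ exactly when the bits of $\xi$ in $Z$ have even sum.*

The tests will describe $M$ linear equations. We identify an equation $e$ with the set of unknowns it involves.

**Lemma 2** (Expansion). *There are $M$ equations, each with one unknown from every group, such that any $p\le4s$ of them together involve at least $0.9hp$ unknowns. At least $0.8hp$ of these unknowns occur in exactly one of the $p$ equations.*

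### 4.2. Generating Hard Inputs

Fix equations as in Lemma 2. For $\sigma\in\mathbb F^M$ and $a\in A:=(\mathbb F\setminus\{0\})^m$, consider the system

$$\sum_{v\in e}a_v\xi_v=\sigma_e\qquad\text{for every equation }e.$$

Let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. For an equation $e$ and a basis element $\beta$, the map $\xi\mapsto\operatorname{Tr}(\beta\sum_{v\in e}a_v\xi_v)$ is the parity of an admissible set $Z$. Form the statement $(i,k,C_Z)$, and label it dependent exactly when $\operatorname{Tr}(\beta\sigma_e)=0$. Let $\mathcal T_a$ consist of these $T$ tests, with unit weights.

**Lemma 3** (No Graph Fits). *The statements in each $\mathcal T_a$ are distinct. There is a $\sigma$ such that, for every $a\in A$, every DMG on $V$ violates at least $(1/2-\varepsilon)T$ tests of $\mathcal T_a$.*

Fix this $\sigma$. For $\lambda\in\mathbb F^M$, let $|\lambda|$ be its number of nonzero entries, and define

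$$\chi_\lambda(a,\xi)=(-1)^{\operatorname{Tr}\left(\sum_e\lambda_e\left(\sigma_e+\sum_{v\in e}a_v\xi_v\right)\right)},\qquad D=\sum_{|\lambda|\le2s}\chi_\lambda .$$

Let $z_t(a,\xi)$ indicate that $\mathcal G_\xi$ violates test $t$ of $\mathcal T_a$. Expectations below are over uniform $a\in A$ and $\xi\in\mathbb F^m$. A *subcube* is a subset of $\mathbb F^m$ obtained by fixing some bits.

The function $D$ takes negative values, but it imitates a probability density on graphs that pass every test. The second part of the next proposition says that small certificates can barely detect its negative values.

**Proposition 2.**

i. *For every $a\in A$, we have $\mathbb E_\xi[D]=1$, and $\mathbb E_\xi[Dz_t]=\mathbb E_\xi[Dz_tz_{t'}]=0$ for all tests $t,t'$ of $\mathcal T_a$.*

ii. *Let $\mathcal F$ be a finite family of nonnegative functions on $\mathbb F^m$, and let $f_a:\mathbb F^m\to[0,T]$ for $a\in A$. Suppose that for each $a$ there is a partition of $\mathbb F^m$ into at most $B$ subcubes, on each of which $f_a$ equals a nonnegative combination of members of $\mathcal F$. Then*

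$$\mathbb E_{a,\xi}\big[D(a,\xi)f_a(\xi)\big]\ge-(|\mathcal F|+B)\,T\,q^{-s}.$$

### 4.3. Main Result

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a $c>0$ such that the following holds for all sufficiently large $n$. Let $Q$ be a relaxation, of size at most $2^{cn^2}$, of any class that contains all DAGs on $V$. Then there is an input of $O(n^2)$ unit-weight tests such that:*

i. *every DMG violates at least a $1/2-\varepsilon$ fraction of the tests; and*

ii. *no edge-branching tree with at most $2^{cn^2}$ leaves certifies $2^{-cn^2}$ over $Q$. In particular, $\min_QL<2^{-cn^2}$.*

By Proposition 1, neither the fraction $1/2$ nor the order $n^2$ of the size exponent can be increased.

**Remark 1.** If the class contains all graphs with only bidirected edges, as the EKS class does, then the conditioning sets in Theorem 1 can be taken to have size $O(\log n)$.

**Corollary 1.** *There is a $c>0$ such that the following hold for all sufficiently large $n$.*

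i. *Strengthen the linear relaxation of CausalIP by any fixed pool of at most $2^{cn^2}$ valid inequalities in the edge and $\delta$ variables. On some input with optimal loss $\Omega(n^2)$, every edge-branching tree that certifies a loss of 1 has more than $2^{cn^2}$ leaves.*

ii. *Suppose a system as in Definition 1, with $r$ inequalities and with $g$ variables required to be binary, represents every DMG and yields the minimum loss for every input. Then $g+\log_2(r+1)\ge cn^2$.*

CausalIP needs integrality only for its $3\binom n2$ edge variables. By part (ii), this number is optimal up to a constant factor among formulations of size $2^{o(n^2)}$.

## 5. Investigating the Validity of an Instrumental Variable

### 5.1. The Restricted Model Space

Fix a candidate instrument $i$, a treatment $j$, an outcome $k$, and covariates $W\subseteq V\setminus\{i,j,k\}$. Following Definition 6 of EKS, $i$ is *valid given $W$* if three conditions hold:

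1. Nodes $i$ and $j$ are d-connected given $W$.
2. Nodes $i$ and $k$ are d-separated given $W$ once the edge $j\to k$, if present, is deleted.
3. No node of $W$ is a descendant of $k$.

Let $\mathcal C_W$ be the set of graphs in $\mathcal C$ with this property. EKS compare the minimum loss over $\mathcal C_W$ with the minimum over $\mathcal C$, and treat a positive difference as evidence against the instrument.

### 5.2. A Lower Bound with Error-Free Tests

**Theorem 2.** *There is a $c>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal C$ be a class of DMGs containing all DAGs. For each $W$, let $Q_W$ be a relaxation of $\mathcal C_W$ of size at most $2^{cn^2}$. Then there are a set $W$, a graph $\mathcal G^*\in\mathcal C$, and $O(n^2)$ unit-weight tests such that:*

i. *$\mathcal G^*$ passes every test, and $i$ and $j$ are d-connected given $W$ in $\mathcal G^*$;*

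ii. *every graph in $\mathcal C_W$ has loss at least 1; and*

iii. *no edge-branching tree with at most $2^{cn^2}$ leaves certifies $2^{-cn^2}$ over $Q_W$.*

The theorem remains true if $\mathcal C_W$ also requires an edge between $i$ and $j$, as in constraint (21) of EKS.

### 5.3. Discussion

In Theorem 2, correct tests refute the instrument, yet the certified bound is an exponentially small fraction of the true loss difference. We do not claim that the bound is exactly zero. Exact arithmetic might detect a tiny positive value, but any fixed numerical tolerance would miss it for large $n$.

## 6. Conclusion

In the worst case, input-independent linear relaxations with edge branching need size $2^{\Theta(n^2)}$ to certify the fit of a causal graph, even approximately. Within this class of methods, reformulating CausalIP can improve on enumeration only in the constant of the exponent.

The results are asymptotic, our constant $c$ is very small, and the tests are chosen adversarially. They are therefore compatible with the good performance that EKS report on sparse graphs. They also do not cover input-specific cuts from larger pools, branching on path variables, clause learning, or semidefinite relaxations. We leave open whether any of these achieves a smaller exponent.

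---

# E-companion

## EC.1. Benchmarks

**Proof of Proposition 1.** *(i)* An extended path of EKS is a path together with directed *appendages* leaving its colliders. Call it *thin* if each collider has at most one appendage and each node is the tail of at most one appendage edge. A thin path is specified by its underlying path, a partial successor function, and the ends of its appendages. There are therefore $2^{O(n\log n)}$ thin paths.

Every extended path that is unblocked given $C$ contains a thin one that is also unblocked. Indeed, at each node outside $C$ that can reach $C$ along appendage edges, keep the first edge of a shortest such route. Then follow the kept edges from each collider outside $C$.

Use variables $x_e,y_p,\delta_u\in[0,1]$ for edges $e$, thin paths $p$, and statements $u$. Let $P_u$ be the set of thin paths that d-connect the pair in $u$ given its conditioning set. Impose

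$$1-\sum_{e'\in p}(1-x_{e'})\le y_p\le x_e\quad(e\in p),\qquad y_p\le\delta_u\quad(p\in P_u),\qquad \delta_u\le\sum_{p\in P_u}y_p.$$

This is a relaxation of all DMGs, of size $2^{O(n\log n)}$.

Given a feasible point, set $y_p=\max\{0,1-\sum_{e\in p}(1-x_e)\}$ for every extended path that is not thin. This value is at most that of any thin path contained in $p$. Set each error variable to $\delta_u$ for an independence label and to $1-\delta_u$ for a dependence label. The result satisfies constraints (4)–(6) of EKS, with the same edge variables and the same loss.

*(ii)* Write the edge and $\delta$ variables as a convex combination of their values on the graphs in the class. This takes one inequality per graph.

*(iii)* The empty graph passes all independence tests, and a complete DAG passes all dependence tests. □

## EC.2. Construction of the Hard Inputs

**Proof of Lemma 1.** We assign the bits to edges, connect selected edges in series, and then pass to a double cover.

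*Step 1: Induced matchings.* Take the bipartite graph whose *upper* and *lower* sides are copies of $\mathbb F_2^{2b}$, with $w$ adjacent to $w'$ when $\langle w,w'\rangle=1$. It has $2q^2$ vertices and at least $q^4/4$ edges. The standard basis vectors give an induced matching with $2b$ edges.

The automorphisms $(w,w')\mapsto(Sw,S^{-\top}w')$, for invertible $S$, are transitive on edges. To reach an edge $(w,w')$ from the first standard edge, let the columns of $S$ be $w$ followed by a basis of $w'^\perp$.

Hence, as long as at most half the edges have been used, a random image of the matching has at least $b$ unused edges in expectation. We can therefore greedily select $m_0$ edge-disjoint induced matchings with $b$ edges each. Delete all other edges and take $h$ disjoint copies of the result, one for each group. Assign each unknown to a matching in its group's copy, and assign its bits to the edges of that matching.

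*Step 2: Connectors.* Add an upper vertex $w_+$ and a lower vertex $w_-$. Call the vertices so far the *core*, and let $\ell=2hb+2$. We claim that there is a list of $q^2$ subsets $R$ of the core with the following property: for every set $U$ of at most $\ell$ core vertices and every pair in $U$, some $R\cap U$ equals that pair.

To see this, put each vertex into each $R$ independently with probability $1/\ell$. A given $R$ works for a given $U$ and pair with probability at least $1/(3\ell^2)$. The total failure probability is at most $n^\ell\ell^2\exp(-q^2/(3\ell^2))$. This is below 1 because $\ell=O(\log q)$ and $n=O(q^2)$.

For each $R$, add a *connector* consisting of two adjacent vertices. One is upper and is joined to the lower vertices of $R$. The other is lower and is joined to the upper vertices of $R$.

Let $Z=\{w_1w_1',\dots,w_pw_p'\}$ be admissible, with the $w_l$ upper. Then $Z$ is an induced matching. Let $U$ consist of its endpoints together with $w_+$ and $w_-$. Select connectors for the pairs

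$$\{w_+,w_1'\},\ \{w_1,w_2'\},\ \dots,\ \{w_p,w_-\},$$

or for $\{w_+,w_-\}$ if $Z$ is empty. Together with $U$, these connectors induce a path $\pi_Z$ from $w_+$ to $w_-$. Its bit-carrying edges are exactly those of $Z$.

*Step 3: The DAG.* Give each connector edge the bit 0. Replace each vertex $w$ by two nodes $(w,0)$ and $(w,1)$. If an edge $ww'$, with $w$ upper, carries the bit $\theta$, add the arrows

$$(w,\rho)\to(w',\rho+\theta),\qquad \rho\in\mathbb F_2 .$$

Put $i=(w_+,0)$ and $k=(w_-,0)$, and add a new node $j$ with $i\to j$. There are $4hq^2+4q^2+5\le n$ nodes, and we pad with isolated ones. This defines $\mathcal G_\xi$, and properties (i) and (ii) are immediate.

Let $C_Z$ consist of the nodes other than $i,k$ that lie over a lower vertex on $\pi_Z$ or over an upper vertex off $\pi_Z$. On any path from $i$ to $k$, the interior upper nodes are noncolliders, and the interior lower nodes are childless colliders. Such a path is therefore unblocked exactly when all its nodes lie over $\pi_Z$.

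Because $\pi_Z$ is induced, the nodes over it induce two disjoint paths. The one that starts at $i$ ends at $(w_-,\rho)$, where $\rho$ is the sum of the bits in $Z$. This proves (iii). □

**Proof of Lemma 2.** For each equation, choose one unknown from each group, uniformly and independently. Fix $p\le4s$ equations and reveal their $hp$ choices in order. Each repeats an earlier choice with conditional probability at most $p/m_0\le2^{-60}$. By (2), the probability that some $p$ equations have more than $0.1hp$ repeats is at most

$$\Big(\frac{3M}{p}\Big)^p2^{hp}\Big(\frac p{m_0}\Big)^{0.1hp}\le\Big[4^h\Big(\frac p{m_0}\Big)^{0.1h-1}\Big]^p\le2^{-hp},$$

where we used $0.1h-1\ge h/20$. The sum over $p\ge1$ is below 1, which proves the first claim.

Suppose $u$ of the unknowns involved occur exactly once. Counting occurrences gives $hp\ge u+2(0.9hp-u)$, so $u\ge0.8hp$. □

**Proof of Lemma 3.** The trace form is nondegenerate and every $a_v$ is nonzero. Hence the parity associated with $(e,\beta)$ depends on exactly the unknowns in $e$, and for fixed $e$ it determines $\beta$. Distinct equations have distinct sets of unknowns, by Lemma 2 with $p=2$. So the $T$ parities are distinct, and by Lemma 1(iii) so are their statements.

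Choose $\sigma$ uniformly. The statements do not depend on $\sigma$, and their labels are independent fair bits. For a fixed $a$ and a fixed DMG, Hoeffding's inequality bounds the probability of fewer than $(1/2-\varepsilon)T$ violations by $\exp(-2\varepsilon^2T)\le\exp(-2n^2)$. There are at most $q^m8^{\binom n2}\le2^{2n^2}$ such pairs, so a union bound completes the proof. □

## EC.3. Analysis of the Signed Density

Call a set $K$ of unknowns *closed* if every equation either lies inside $K$ or has at most $h/2$ unknowns in $K$. Every set $P$ has a smallest closed superset $\operatorname{cl}(P)$. It is obtained by repeatedly adding an equation that has more than half of its unknowns in the current set.

**Lemma EC.1.** *If $|P|\le0.3hs$, then fewer than $s$ equations lie inside $\operatorname{cl}(P)$.*

**Proof.** List the equations added during the closure in order, followed by any others inside $\operatorname{cl}(P)$. Each has at most $h/2$ unknowns outside the union of $P$ and its predecessors. If the list had $s$ or more members, the first $s$ would involve at most $|P|+hs/2\le0.8hs$ unknowns. This contradicts Lemma 2. □

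A *rectangle* is a product $X\times Y\subseteq\mathbb F^m\times\mathbb F^m$. A nonempty set $X\subseteq\mathbb F^m$ is *$K$-regular* if two conditions hold:

- All its members agree on $K$.
- For every $I$ disjoint from $K$, no value on $I$ is taken by more than a $q^{-3|I|/4}$ fraction of $X$.

**Lemma EC.2.** *Every rectangle can be partitioned into rectangles $R'=X'\times Y'$, each with an associated set $P'$ of unknowns, such that $X'$ and $Y'$ are $\operatorname{cl}(P')$-regular and*

$$\sum_{R'}|R'|\,q^{|P'|/10}\le4q^{2m}.$$

**Proof.** Suppose both sides of a nonempty rectangle $R=X\times Y$ are constant on $K=\operatorname{cl}(P)$. Put $\Psi(R,P)=|R|^{1/2}q^{m-|K|}$, and note that $|R|\le\Psi(R,P)$. We show by downward induction on $|K|$ that $R$ has a partition into regular rectangles with

$$\sum_{R'}|R'|\,q^{(|P'|-|P|)/10}\le4\Psi(R,P). \tag{EC.1}$$

The lemma follows by taking $P=\emptyset$.

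*Step 1: Partition each side.* Start with $X^{(1)}=X$. While $X^{(l)}$ is nonempty, choose a maximal set $I_l$ disjoint from $K$ on which some value is taken by at least a $q^{-3|I_l|/4}$ fraction of $X^{(l)}$. The empty set always qualifies. Let $X_l$ be the members of $X^{(l)}$ with that value, and put $X^{(l+1)}=X^{(l)}\setminus X_l$.

By maximality, $X_l$ is $(K\cup I_l)$-regular. Moreover,

$$q^{-3|I_l|/8}|X_l|^{1/2}\le\frac{|X_l|}{|X^{(l)}|^{1/2}}\le2\big(|X^{(l)}|^{1/2}-|X^{(l+1)}|^{1/2}\big).$$

Summing over $l$ gives

$$\sum_lq^{-3|I_l|/8}|X_l|^{1/2}\le2|X|^{1/2}. \tag{EC.2}$$

Partition $Y$ in the same way.

*Step 2: Align the sides.* Take parts $X_l$ and $Y_{l'}$, with associated sets $I$ and $J$. Put

$$d=|I|+|J|,\qquad P^+=P\cup I\cup J,\qquad g=|\operatorname{cl}(P^+)|-|K|.$$

Split both parts according to their values on $\operatorname{cl}(P^+)$. This divides $X_l\times Y_{l'}$ into at most $q^{2g-d}$ rectangles $R^+$. By the Cauchy–Schwarz inequality,

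$$\sum_{R^+}\Psi(R^+,P^+)\le q^{m-|K|}\,q^{-d/2}\,(|X_l||Y_{l'}|)^{1/2}. \tag{EC.3}$$

If $d=0$, both parts are already $K$-regular. We keep their product with $P'=P$, and its contribution to (EC.1) is at most the right side of (EC.3). This also covers the base case $|K|=m$.

If $d\ge1$, apply the induction hypothesis to each $R^+$. The contribution is then at most $4q^{d/10}$ times the right side of (EC.3), and $4q^{d/10}\le q^{d/8}$ for large $q$.

In both cases the contribution is at most $q^{m-|K|}q^{-3d/8}(|X_l||Y_{l'}|)^{1/2}$. Summing over $l,l'$ and applying (EC.2) to both sides of the rectangle gives (EC.1). □

For $p\ge1$, at most $(Mq)^p\le q^{5p}$ vectors $\lambda$ have $|\lambda|\le p$. In particular,

$$|D|\le q^{10s}. \tag{EC.4}$$

**Lemma EC.3.** *For all functions $\alpha:A\to[0,1]$ and $\varphi:\mathbb F^m\to[0,1]$,*

$$\mathbb E_{a,\xi}[D(a,\xi)\,\alpha(a)\,\varphi(\xi)]\ge-q^{-hs/100}.$$

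**Proof.** The expectation is linear in each function separately, so it suffices to treat the indicator of a rectangle $R\subseteq A\times\mathbb F^m$. Partition $R$ by Lemma EC.2.

*Step 1: Parts with $|P'|>0.3hs$.* These contain at most $4q^{2m-0.03hs}$ points in total. By (EC.4) and $h\ge1000$, the sum of $D$ over them is at least $-4q^{2m-0.02hs}$.

*Step 2: Characters on the other parts.* Fix a part $X'\times Y'$ with $|P'|\le0.3hs$. Write $K=\operatorname{cl}(P')$, and let $\mathbb E'$ denote the average over this part. Let $E_0$ be the set of equations inside $K$, so that $|E_0|<s$ by Lemma EC.1.

Suppose $\lambda$ vanishes on $E_0$ and $|\lambda|=p\le2s$. Put $\mu_v=\sum_{e\ni v}\lambda_e$ and $I=\{v\notin K:\mu_v\ne0\}$. At least $0.8hp$ unknowns occur in exactly one equation of the support of $\lambda$. At most $0.5hp$ of them lie in $K$, because $K$ is closed. Thus $|I|\ge0.3hp$.

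On $X'\times Y'$, the character $\chi_\lambda$ equals a fixed sign times

$$(-1)^{\operatorname{Tr}\left(\sum_{v\in I}\mu_va_v\xi_v\right)}.$$

As a matrix indexed by $(a_I,\xi_I)$, this expression has orthogonal rows and operator norm $q^{|I|/2}$. By regularity, the probability vectors of $a_I$ and $\xi_I$ each have Euclidean norm at most $q^{-3|I|/8}$. We obtain the standard inner product estimate (Chor and Goldreich 1988),

$$|\mathbb E'\chi_\lambda|\le q^{-|I|/4}\le q^{-0.075hp}.$$

Consequently, for $1\le p\le2s$,

$$\sum_{|\lambda|=p,\ \lambda|_{E_0}=0}|\mathbb E'\chi_\lambda|\le q^{(5-0.075h)p}\le q^{-0.07hp}. \tag{EC.5}$$

*Step 3: Summing the characters.* Write each index in the sum $D$ as $\lambda_0+\lambda$, where $\lambda_0$ is supported on $E_0$ and $\lambda$ vanishes there. Each $\chi_{\lambda_0}$ is constant on the part. The sum $\Gamma$ of these constants over all $\lambda_0\in\mathbb F^{E_0}$ is $q^{|E_0|}$ if all equations in $E_0$ hold on the part, and 0 otherwise.

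When $|\lambda|\le s$, every $\lambda_0$ occurs in $D$. By (EC.5), these terms contribute at least

$$\Gamma\Big(1-\sum_{p\ge1}q^{-0.07hp}\Big)\ge0$$

to $\mathbb E'D$. The remaining terms contribute at most $q^s\sum_{p>s}q^{-0.07hp}\le q^{-0.02hs}$ in absolute value. Hence $\mathbb E'D\ge-q^{-0.02hs}$.

Together with Step 1, this shows that the sum of $D$ over $R$ is at least $-5q^{2m-0.02hs}$. Divide by $|A|q^m\ge2^{-m}q^{2m}$. The lemma follows, because (2) gives $5\cdot2^m\le q^{0.01hs}$ for large $q$. □

**Proof of Proposition 2.** *(i)* If $0<|\lambda|\le4s$, some unknown occurs in exactly one equation of the support of $\lambda$. Averaging over that unknown gives $\mathbb E_\xi\chi_\lambda=0$. Since $\chi_\lambda\chi_{\lambda'}=\chi_{\lambda+\lambda'}$, it follows that $\mathbb E_\xi[D\chi_\lambda]=1$ whenever $|\lambda|\le2s$.

For the test $t$ associated with $(e,\beta)$, we have $z_t=(1-\chi_\lambda)/2$, where the only nonzero entry of $\lambda$ is $\lambda_e=\beta$. Expanding $z_t$ and $z_tz_{t'}$ proves the claim.

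*(ii)* Call a subcube *small* if it fixes more than $11sb$ bits, and *large* otherwise. A small subcube has probability at most $q^{-11s}$. By (EC.4), the small subcubes in the partitions contribute at least $-BTq^{-s}$ to the expectation.

By (1) and (2), the number of large subcubes of $\mathbb F^m$ is at most

$$\sum_{p\le11sb}\binom{mb}{p}2^p\le\Big(\frac{6m}{11s}\Big)^{11sb}\le q^{11s(63+\log_2h)}\le q^{hs/100-s}.$$

The part of $f_a$ supported on large subcubes can be written as

$$\sum_{H\text{ large}}\ \sum_{\varphi\in\mathcal F}\alpha_{H,\varphi}(a)\,\varphi(\xi)\mathbf 1_H(\xi).$$

Here the coefficients are nonnegative, and they vanish when $H$ is not in the partition for $a$. Each summand is a product of a nonnegative function of $a$ and a nonnegative function of $\xi$. It is at most $T$ everywhere, so the maxima of its two factors have product at most $T$.

After rescaling, Lemma EC.3 shows that each summand contributes at least $-Tq^{-hs/100}$. The large subcubes therefore contribute at least $-|\mathcal F|Tq^{-s}$ in total. □

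## EC.4. Proofs of the Main Results

By (2), we can fix $c>0$ with $sb\ge3cn^2$ for large $n$. Put $\tau=2^{-cn^2}$. If $|\mathcal F|\le2^n(2^{cn^2}+1)$ and $B\le2^{cn^2}$, then

$$(|\mathcal F|+B)Tq^{-s}\le2^{n+2}\,T\,2^{-2cn^2}<\tau. \tag{EC.6}$$

**Proof of Theorem 1.** Every input $\mathcal T_a$ satisfies (i), by Lemma 3. Suppose that for every $a$, some tree with at most $2^{cn^2}$ leaves certifies $\tau$.

For each $\xi$, fix a point of $Q$ that represents $\mathcal G_\xi$. Let $\mathcal F$ consist of the constant 1 and, for each inequality of $Q$, its slack at that point as a function of $\xi$. This family does not depend on $a$.

By Lemma 1(i), the vectors $\xi$ that reach a given leaf form a subcube or the empty set. The leaves of each tree thus partition $\mathbb F^m$ into subcubes. The polyhedron at a leaf reached by some $\xi$ is nonempty, and $L-\tau\ge0$ holds on it. By the affine form of Farkas' lemma, $L-\tau$ agrees on that polyhedron with a nonnegative combination of 1 and the slacks of $Q$. The branching constraints are equations, so their terms vanish there.

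Hence the functions

$$f_a(\xi)=\sum_{t\in\mathcal T_a}z_t(a,\xi)-\tau$$

meet the conditions of Proposition 2(ii), and (EC.6) gives $\mathbb E[Df_a]>-\tau$. But Proposition 2(i) gives $\mathbb E[Df_a]=-\tau$, a contradiction. □

**Proof of Remark 1.** Make every edge of $\mathcal G_\xi$ bidirected, and let $C_Z$ consist of the nodes over $\pi_Z$ other than $i$ and $k$. Then $|C_Z|=O(hb)=O(\log n)$. Every interior node of a path is now a childless collider, so a path from $i$ to $k$ is again unblocked exactly when it lies over $\pi_Z$. Parts (i) and (iii) of Lemma 1 still hold, and Theorem 1 uses only those parts. □

**Proof of Corollary 1.** Use Theorem 1 with $\varepsilon=1/4$, and halve its constant $c$.

For (i), add the pool to the relaxation of Proposition 1(i) and apply the theorem. The comparison with CausalIP remains valid, because it preserves the edge and $\delta$ variables.

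For (ii), the feasible set is a union of at most $2^g$ nonempty polyhedra with $r$ inequalities each. By Balas (1998), the closed convex hull of such a union is a projection of a polyhedron with at most $2^g(r+1)$ inequalities. This polyhedron is a relaxation that is exact for all inputs, so Theorem 1 bounds its size from below. □

**Proof of Theorem 2.** Take $\varepsilon=1/4$. We first extract an error-free input from each $\mathcal T_a$, and then repeat the argument for Theorem 1.

*Step 1: The inputs.* For each $a$, list the following tests in order:

1. the test that $j$ and $k$ are independent given $\{i\}$;
2. the tests that $i$ and $j$ are dependent given $C$, for each conditioning set $C$ in $\mathcal T_a$;
3. the dependence tests of $\mathcal T_a$;
4. the independence tests of $\mathcal T_a$.

A complete DAG on $V\setminus\{j\}$, together with $i\to j$, passes the first three groups. By Lemma 3, no graph passes the whole list.

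Let $\mathcal T_a'$ be the longest prefix that some graph $\mathcal G_a^*\in\mathcal C$ passes. The next test $t(a)$ belongs to the fourth group. It asserts that $i$ and $k$ are independent given some set $W(a)$. Part (i) holds for $\mathcal T_a'$, $\mathcal G_a^*$, and $W(a)$.

Now take any graph in $\mathcal C_{W(a)}$. If it contains $j\to k$, it violates the first test. Otherwise, validity implies that it passes $t(a)$, so by maximality it violates a test of $\mathcal T_a'$. This proves (ii).

*Step 2: The certificates.* By Lemma 1(ii), every $\mathcal G_\xi$ passes the first two groups of tests. The same lemma shows that $\mathcal G_\xi\in\mathcal C_{W(a)}$ exactly when $z_{t(a)}(a,\xi)=0$. This remains so if an edge between $i$ and $j$ is required.

For each $W$ and each $\xi$ with $\mathcal G_\xi\in\mathcal C_W$, fix a point of $Q_W$ that represents $\mathcal G_\xi$. For each $W$, put into $\mathcal F$ the indicator of $\{\xi:\mathcal G_\xi\in\mathcal C_W\}$ and the slack functions of $Q_W$, extended by zero outside that set. Then $|\mathcal F|\le2^n(2^{cn^2}+1)$.

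Suppose (iii) fails for every $a$. As in the proof of Theorem 1, Farkas' lemma shows that

$$f_a(\xi)=\Big(\sum_{t\in\mathcal T_a\cap\mathcal T_a'}z_t(a,\xi)-\tau\Big)\big(1-z_{t(a)}(a,\xi)\big)$$

meets the conditions of Proposition 2(ii). Therefore $\mathbb E[Df_a]>-\tau$ by (EC.6). Expanding the product and applying Proposition 2(i) gives $\mathbb E[Df_a]=-\tau$, a contradiction. □
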